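# Propagated Barrier Smoothing: An Optimal Bias–Variance Trade-off for First-Order Policy Gradient with Contact Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing a differentiable contact simulator lowers the variance of its policy gradients at the price of bias. For linear complementarity systems, Zhang, Jin and Wang (2023) bounded the bias of adaptive barrier smoothing for one contact and one time step. That bound does not vanish with the smoothing, and the accompanying variance bound is of order at least $\mu^{-4H}$ for central-path parameter $\mu$ and horizon $H$. We propose *Propagated Barrier Smoothing* (PBS), which extrapolates each contact force along the central path and carries the central-path parameter through the rollout as a state. For any number of coupled contacts under nondegenerate Gaussian noise, the resulting policy gradient has bias $O(\mu)$ and variance $O(1/\mu)$. The exponents do not depend on the horizon, and the constants do not depend on the Lipschitz constant of the contact forces. This trade-off is optimal: every first-order scheme with bias $b$ has worst-case variance $\Omega(1/b)$. Schemes without memory, including adaptive barrier smoothing, have worst-case variance $\Omega(b^{-(H-1)})$.

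## 1. Introduction

Differentiable simulators allow a robot policy to be trained by backpropagating the return through a rollout, a method known as First-Order Policy Gradient (FOPG). With hard contact, every step solves a complementarity problem whose solution can be extremely sensitive to its data. A common remedy is to stop the interior-point solver at a positive central-path parameter $\mu$ and differentiate the relaxed solution (Howell et al., 2022; Pang et al., 2022).

Zhang et al. (2023) studied the resulting trade-off and proposed Adaptive Barrier Smoothing (ABS), which chooses $\mu$ from the current distance to contact. Their main guarantee, Theorem 5.4, bounds the error in one Jacobian of a system with one contact. The bound is never smaller than the full jump of the exact Jacobian, so it cannot certify a small bias. Their Theorems 4.4 and 4.5 together give a variance bound of order $\mu^{-4H}$ or larger.

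We determine the optimal order of this trade-off for the whole policy gradient and any number of contacts. We first show that looking only at the current step is insufficient. Any such rule needs variance $\Omega(b^{-(H-1)})$ to achieve bias $b$, because a rollout can cross a stiff region at every step (Theorem 4.3).

PBS avoids this obstruction by smoothing more strongly after a stiff region has been crossed. Such crossings are rare, so the extra smoothing costs little bias. Our main result gives bias $O(\mu)$ and variance $O(1/\mu)$ for every fixed horizon (Theorem 5.3), matching our lower bound for all first-order schemes. It also covers singular contact matrices, for which the exact forces can be discontinuous.

The main result requires noise that reaches every contact. Without any noise assumption, we also extend the one-step Jacobian bound to all P-matrices and make it vanish quadratically in $\mu$. For a single contact, our bound is at most half the earlier one everywhere (Theorem 5.4). All proofs are in Appendix A.

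## 2. Background

### 2.1. Reinforcement Learning

For a horizon $H\ge2$, states $x_t$ and actions $u_t$ generated by a policy with parameter $\theta$, the objective is
$$\mathcal J(\theta)=\mathbb E\sum_{t=0}^{H-1}r_t(x_t,u_t).$$
Norms are Euclidean or operator norms. The symbol $\circ$ denotes the entrywise product, and quotients of vectors are entrywise. Empty determinants equal one.

### 2.2. Stochastic Gradient Estimation

For an estimator $\widehat g(\theta)$ computed from one rollout, define the bias and variance by
$$b=\sup_\theta\|\mathbb E\widehat g(\theta)-\nabla\mathcal J(\theta)\|,\qquad v=\sup_\theta\mathbb E\|\widehat g(\theta)-\mathbb E\widehat g(\theta)\|^2.$$
Averaging $M$ independent rollouts preserves $b$ and divides $v$ by $M$.

## 3. Complementarity-Based Contact Models

### 3.1. Linear Complementarity Systems

We consider a Linear Complementarity System (LCS) with $m$ contacts:
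$$\begin{aligned}u_t&=\pi_\theta(x_t)+U\xi_t,\\ z_t&=Dx_t+Eu_t+d+V\xi_t,\\ x_{t+1}&=Ax_t+Bu_t+C\lambda_t+c.\end{aligned}\tag{3.1}$$
The $\xi_t$ are independent standard Gaussian vectors, independent of $x_0$. The matrix $U$ describes exploration. The matrix $V$ allows uncertain terrain and may be zero.

For $\mu\ge0$, the softened contact problem with data $z$ is
$$s=z+F\lambda,\qquad\lambda\circ s=\mu\mathbf 1,\qquad\lambda,s\ge0.\tag{3.2}$$
The exact force $\lambda_t$ solves (3.2) with $z=z_t$ and $\mu=0$. The objective $\mathcal J$ always refers to exact forces.

**Assumption 3.1** (Contact Matrix). For some $L\ge\max\{m,\|F\|\}$, every solution of (3.2) with $\mu=0$ satisfies $\|\lambda\|\le L\|z\|$, and
$$\sum_i[y_i(Fy)_i]_-\le L\sum_i[y_i(Fy)_i]_+\quad\text{for all }y.\tag{3.3}$$
Here $[a]_\pm=\max\{\pm a,0\}$.

Condition (3.3) defines the class $P_*(\kappa)$ of Kojima et al. (1991), with $L=1+4\kappa$. It holds for every positive semidefinite matrix.

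The P-matrices of Zhang et al. (2023), whose principal minors are all positive, satisfy Assumption 3.1 for some $L$. Both conditions follow from the classical characterization $\max_i y_i(Fy)_i\ge c_F\|y\|^2$ with $c_F>0$ (Cottle et al., 1992).

The assumption controls the size of the forces but leaves their *stiffness*, or Lipschitz constant, unrestricted. For example, two nearly redundant contacts give
$$F_\varepsilon=\begin{pmatrix}1&1-\varepsilon\\1-\varepsilon&1\end{pmatrix},\qquad0\le\varepsilon\le\tfrac1{10}.\tag{3.4}$$
Exact solutions satisfy $\|\lambda\|^2\le\lambda^\top F_\varepsilon\lambda=-\lambda^\top z$, so $L=2$ suffices. Yet the stiffness is at least $1/\varepsilon$, and the forces jump when $\varepsilon=0$.

We write $a\lesssim a'$ if $a\le(2L)^{\kappa_0}a'$, where $\kappa_0$ depends only on $H$ and on any moment order $n$ in the statement.

### 3.2. The Central Path

The following standard facts make the dynamics well defined.

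**Lemma 3.2** (Central Path). Under Assumption 3.1, problem (3.2) has a unique solution $S_\mu(z)$ for every $z$ and $\mu>0$. It is smooth in $(z,\mu)$ and satisfies $\|S_\mu(z)\|\lesssim\|z\|+\sqrt\mu$. For almost every $z$, the exact problem has a unique solution $S_0(z)$, and $S_\mu(z)$ extends smoothly to it at $\mu=0$.

At a point of the central path we write
$$\Delta=\operatorname{diag}(s/\lambda),\qquad K=(F+\Delta)^{-1},\qquad p_i=\Delta_iK_{ii},$$
where $\Delta_i=s_i/\lambda_i$. We will see that $0<p_i\le1$. Implicit differentiation gives
$$\partial_zS_\mu=-K,\qquad\mu\,\partial_\mu S_\mu=Ks.\tag{3.5}$$

## 4. First-Order Policy Gradient

### 4.1. Framework

Put $G=EU+V$ and $\Sigma=GG^\top$. Given the past, $z_t$ is Gaussian with covariance $\Sigma$ and mean $\bar z_t=Dx_t+E\pi_\theta(x_t)+d$.

**Assumption 4.1** (Regularity and Noise).

1. The norms of all coefficients in (3.1) and the dimension of $\xi_t$ are at most $L$. Also, $\mathbb E\|x_0\|^n\le(Ln)^n$ for all integers $n\ge1$.
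2. The policy is $C^2$ in $(x,\theta)$. It and its first two derivatives are bounded by $L(1+\|x\|)$.
3. Each reward is $C^2$. It and its first two derivatives are bounded by $L(1+\|x\|+\|u\|)^2$.
4. $\Sigma\succeq L^{-2}I$.

**Definition 4.2** (First-Order Schemes). A *first-order scheme* runs (3.1) with forces $\widehat\lambda_t$ of its choice. It differentiates the return by the chain rule, replacing $d\lambda_t/d\theta$ by
$$\sum_{j\le t}Q_{t,j}\,\frac{dz_j}{d\theta}$$
for matrices $Q_{t,j}$ of its choice. These choices may use the entire history and internal randomness.

The scheme is *memoryless* if $Q_{t,j}=0$ for $j<t$ and the conditional law of $(\widehat\lambda_t,Q_{t,t})$ given the history depends only on $z_t$, in the same way for all $t$ and $\theta$.

The matrices need not be derivatives of the chosen forces. Memoryless schemes therefore include exact differentiation, fixed barrier smoothing, ABS, randomized smoothing in $z_t$, and exact simulation with smoothed Jacobians.

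### 4.2. Limits of the Bias–Variance Trade-off

**Theorem 4.3** (Lower Bounds). There are absolute constants $L$ and $c_*>0$ with the following property. For every $H\ge2$ and $0<\varepsilon\le1/10$, there is a problem with contact matrix $F_\varepsilon$, satisfying Assumptions 3.1 and 4.1, on which every first-order scheme with $b+\varepsilon\le c_*$ has
$$v\ge\frac{c_*}{b+\varepsilon}.$$
If the scheme is memoryless, then
$$v\ge\Big(\frac{c_*}{b+\varepsilon}\Big)^{H-1}.$$

These problems have two contacts and a positive definite contact matrix, so they lie within the P-matrix class. The next section attains the first bound by using memory.

## 5. Propagated Barrier Smoothing

### 5.1. Method

PBS has two components. The first is the extrapolated force
$$\widetilde S_\mu(z)=S_\mu(z)-\mu\,\partial_\mu S_\mu(z)=\lambda-Ks.\tag{5.1}$$
This is the full predictor step of an interior-point method (Mehrotra, 1992). With several contacts it can have negative entries. We use it only to estimate gradients.

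The second is an *amplification factor*, which measures how much a step can enlarge a perturbation:
$$k(z,\mu)=\sum_{\substack{\alpha\subseteq\{1,\dots,m\}\\|\alpha|\le3}}\det(K_{\alpha\alpha})\Big(1+\sum_{i\in\alpha}q_i\Big),\qquad q_i=\frac{\sqrt{p_i(1-p_i)}}{\lambda_i}.\tag{5.2}$$
Once (3.2) is solved, both quantities cost $O(m^3)$ arithmetic operations.

**Algorithm 1** Propagated Barrier Smoothing (PBS)

> **Input:** policy parameter $\theta$ and $\mu\in(0,1]$. Set $\mu_0=\mu$ and sample $x_0$.
>
> **for** $t=0,\dots,H-1$ **do**
>
> 1. Sample $\xi_t$ and compute $u_t,z_t$ by (3.1).
> 2. Compute $x_{t+1}$ using the force $\widetilde S_{\mu_t}(z_t)$.
> 3. Set $k_t=k(z_t,\mu_t)$ and $\mu_{t+1}=\mu_tk_t/(1+\mu_tk_t)$.
>
> **Output:** $\widehat g=\frac{d}{d\theta}\sum_tr_t(x_t,u_t)$, differentiating through the $\mu_t$ as well.

The algorithm needs no knowledge of $L$, $\Sigma$ or the stiffness.

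### 5.2. Analysis of Gradient Bias and Variance

The factor $k$ dominates the derivatives of the force, and its own relative variation is controlled.

**Lemma 5.1** (Pointwise Amplification). Under Assumption 3.1, $k$ is smooth and $k\ge1$. For $0<\mu\le1$ and $\rho=1+\|z\|$,
$$\|\widetilde S_\mu(z)\|\lesssim\rho,\qquad\|\partial_{(z,\mu)}\widetilde S_\mu(z)\|\lesssim\min\Big\{k,\frac{\rho^2}\mu\Big\},\qquad\|\nabla_{(z,\mu)}\log k\|\lesssim\frac\rho\mu.$$

Although $k$ can be very large, its average is bounded uniformly in $\mu$ and the stiffness.

**Lemma 5.2** (Average Amplification). Under Assumptions 3.1 and 4.1, for every $\bar z$, $n\ge0$ and $0<\mu\le1$, a standard Gaussian $\xi$ satisfies
$$\mathbb E\big[(1+\|\xi\|)^n\,k(\bar z+G\xi,\mu)\big]\lesssim(1+\|\bar z\|)^3.$$

Up to polynomial factors in the noise, Lemma 5.1 bounds the sensitivity at time $t$ by $\mu_t/\mu$. Lemma 5.2 gives $\mathbb E\mu_t\lesssim\mu$, while $\mu_t\le1$ always. These facts lead to our main result.

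**Theorem 5.3** (Bias and Variance of PBS). Under Assumptions 3.1 and 4.1, there is a constant $\Gamma=(2L)^{\kappa_0(H)}$ such that $|\mathcal J|\le\Gamma$, the gradient $\nabla\mathcal J$ exists and is $\Gamma$-Lipschitz, and for every $\mu\in(0,1]$ PBS satisfies
$$\boxed{\,b\le\Gamma\mu,\qquad v\le\Gamma/\mu.\,}$$

For fixed $H$, the constant is polynomial in $L$, and hence in the number of contacts. It does not depend on the dimension of $\theta$. Theorem 4.3 with $\varepsilon\le\mu$ shows that no first-order scheme has a better order of variance at this bias.

We next compare directly with Theorem 5.4 of Zhang et al. (2023), using their assumption on $F$ and their error measure. Let $f_0(x,u)$ and $\widetilde f_\mu(x,u)$ be the one-step maps with forces $S_0(z)$ and $\widetilde S_\mu(z)$, where $z=Dx+Eu+d$. Let $\delta(z)=\min_i(\lambda_i+s_i)$ at the exact solution.

**Theorem 5.4** (One-Step Jacobian Bias). Let $F$ be any P-matrix. For $\mu>0$ and $\delta(z)>0$,
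$$\|\nabla\widetilde f_\mu-\nabla f_0\|\le\|C\|(\|D\|+\|E\|)\cdot\Gamma_F\min\Big\{1,\frac{\mu^2}{\delta(z)^4}\Big\},$$
where $\Gamma_F$ depends only on $F$. For one contact and $z\ne0$,
$$\|\nabla\widetilde f_\mu-\nabla f_0\|\le\|C\|(\|D\|+\|E\|)\cdot\frac1{2F}\Big(\frac{4F\mu}{z^2+4F\mu}\Big)^2.$$
In that case, $\widetilde S_\mu(z)$ solves (3.2) with the adaptive parameter $F\mu^2/(z^2+4F\mu)$.

For one contact, the extrapolated force is thus itself a contact-aware barrier rule. In the earlier bound, the factor after the norms is at least $1/F$ everywhere. Ours is at most $1/(2F)$ and decays away from contact. No continuous Jacobian has a smaller uniform factor, because $S_0'$ jumps by $1/F$.

### 5.3. Convergence of FOPG

**Corollary 5.5** (Convergence to Stationary Points). Under the assumptions of Theorem 5.3, let $\theta_{n+1}=\theta_n+\bar g_n/\Gamma$, where $\bar g_n$ averages $M$ independent PBS gradients. Then
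$$\frac1N\sum_{n=0}^{N-1}\mathbb E\|\nabla\mathcal J(\theta_n)\|^2\le\frac{4\Gamma^2}N+\Gamma^2\mu^2+\frac\Gamma{\mu M}.$$
In particular, $O(\epsilon^{-5})$ rollouts make the left side at most $\epsilon^2$, uniformly in the stiffness.

**Discussion on the Batch Size.** With $\mu=M^{-1/3}$, the batch gradient has mean squared error $O(M^{-2/3})$. Taking $\varepsilon$ to be a small multiple of $M^{-1/3}$ in Theorem 4.3 shows that this is optimal among averages of $M$ independent runs of a first-order scheme. Taking a small multiple of $M^{-1/(H+1)}$ shows that memoryless schemes have worst-case error $\Omega(M^{-2/(H+1)})$.

## 6. Related Work

**Differentiable Simulation.** Howell et al. (2022) and Pang et al. (2022) differentiate barrier-relaxed contact models. Kim et al. (2026) combine an exact forward solve with a relaxed backward pass for frictional contact. Our model, and the idea of adapting the central-path parameter to contact, come from Zhang et al. (2023).

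**Smoothing Techniques.** For barrier model predictive control, Pfrommer et al. (2024) prove an $O(\sqrt\mu)$ solution error and write the smoothed Jacobian as a convex combination of active-set Jacobians. Their constants depend on the conditioning of the problem, as do the P-matrix perturbation bounds of Chen and Xiang (2007).

Li and Chou (2026) use $\mu\,\partial_\mu\lambda$ to enclose the one-step smoothing error for decoupled contacts. They also consider, and reject, a correction by $1.5$ times this term. Extrapolation along a barrier path goes back to Fiacco and McCormick (1968).

Wagner et al. (2024) prove asymptotic convergence for smoothed programs, with variance bounds that worsen with the nesting of conditionals. Carrying a smoothing width through a computation has precedents in rendering (Igehy, 1999) and program smoothing (Chaudhuri and Solar-Lezama, 2010). Our contributions are the update based on (5.2) and the matching bounds.

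**Central-Path Analysis.** Lemma A.1 is a variant of the Newton-direction estimates of Kojima et al. (1991). The vector $a\circ(\mathbf 1-a)$ in Appendix A.4 underlies the curvature of Sonnevend et al. (1991). Dedieu et al. (2005) bound total curvature averaged over sign patterns, and Spielman and Teng (2003) study termination when the constraint matrix is also perturbed. Lemma 5.2 keeps the matrix fixed. Its first step adapts the volume argument for monotone maps based on Minty's parametrization (Alberti and Ambrosio, 1999).

**Policy Gradient Methods.** Suh et al. (2022) observed that a gradient carried by rare events must have high variance. Theorem 4.3 applies this observation to every first-order scheme and iterates it over the horizon.

Likelihood-ratio estimators (Williams, 1992) and first-order estimators with zeroth-order corrections (Scheffler et al., 2026) use the score of the noise and can be unbiased. They lie outside Definition 4.2, and we claim no advantage over them. We use the likelihood-ratio identity only in the analysis.

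## 7. Conclusion

For first-order schemes on linear complementarity systems, the optimal worst-case variance at bias $b$ has order $1/b$ for every fixed horizon. PBS attains it for arbitrarily stiff coupled contacts, whereas memoryless schemes need order at least $b^{-(H-1)}$. Our constant $\Gamma$ still grows at least exponentially with $H$, and the policy-gradient bounds require nondegenerate Gaussian noise. Weakening these restrictions, treating nonlinear friction, and testing PBS experimentally remain open.

## A. Proofs

### A.1. Matrix Preliminaries

Let $\mathcal P$ be the class of square matrices of size at most $m$ satisfying (3.3). Directly from the definition, it is closed under:

- taking principal submatrices and inverses;
- adding nonnegative diagonal matrices;
- the map $X\mapsto\Lambda X\Lambda$ for positive diagonal $\Lambda$.

If $X\in\mathcal P$ and $t>0$, then $X+tI$ is nonsingular, since a null vector would have $y_i(Xy)_i=-ty_i^2$. Its determinant is positive for large $t$, and hence for all $t>0$. Thus all principal minors of $X$ are nonnegative.

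For diagonal $\Delta$, we will use the expansion
$$\det(X+\Delta)=\sum_\alpha\det(X_{\alpha\alpha})\prod_{i\notin\alpha}\Delta_i.\tag{A.1}$$
Write $X_{-i}$ for $X$ with row and column $i$ removed, and put $\sigma_j(X)=\sum_{|\alpha|\le j}\det X_{\alpha\alpha}$.

**Lemma A.1.** Let $X\in\mathcal P$ and $\Pi=(I+X)^{-1}$. Then $0<\Pi_{ii}\le1$ and
$$\Pi_{ij}^2\le L\min\{\Pi_{ii},1-\Pi_{ii}\}\quad(j\ne i).$$
Moreover, $\|X\|\lesssim\sigma_2(X)$.

*Proof.* The diagonal bound follows from Cramer's rule and (A.1).

Let $Y$ be $\Pi$ or $I-\Pi$. For any $h$, the products $(Yh)_l(h-Yh)_l$ equal $y_l(Xy)_l$ with $y=\Pi h$. Suppose $Y_{ij}\ne0$, and take
$$h=Te_i-\operatorname{sign}(Y_{ij})e_j,\qquad T>0,\quad TY_{ii}\le|Y_{ij}|/2.$$
The $i$-th product is at most $-T|Y_{ij}|/2$. The $j$-th is at most $1/4$, and the others are nonpositive. Hence (3.3) gives $T|Y_{ij}|\le L/2$. This forces $Y_{ii}>0$, and the largest admissible $T$ gives $Y_{ij}^2\le LY_{ii}$.

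Finally, let $X'$ be the principal block on $\{i,j\}$. The $(i,j)$ entry of $(I+X')^{-1}$ is $-X_{ij}/\det(I+X')$. Therefore
$$|X_{ij}|\le\sqrt L\det(I+X')\le\sqrt L\,\sigma_2(X).$$
Also $0\le X_{ii}\le\sigma_2(X)$. ∎

### A.2. Proof of Lemma 3.2

Fix $\mu>0$. Two distinct solutions would satisfy $(\lambda_i-\lambda_i')(s_i-s_i')\le0$ for all $i$, strictly for some $i$. This contradicts (3.3).

By (A.1), $F+\Delta$ is nonsingular. The implicit function theorem shows that the set of solvable $z$ is open, that the solution is smooth, and that (3.5) holds. These conclusions hold for every matrix in $\mathcal P$.

Let $w_i=\min\{\lambda_i,s_i\}\le\sqrt\mu$. Then $\lambda-w$ solves the exact problem with data $z+(F-I)w$. Assumption 3.1 gives $\|\lambda\|\lesssim\|z\|+\sqrt\mu$.

This bound shows that the solvable set is closed. It contains $\mu\mathbf 1-F\mathbf 1$, so it is all of $\mathbb R^m$. Letting $\mu\to0$ along a subsequence also produces an exact solution.

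For an exact solution, $z=s-F\lambda$ lies in the span of the at most $m$ vectors
$$\{e_i:s_i>0\}\cup\{Fe_i:\lambda_i>0\}.$$
For $z$ outside finitely many proper subspaces, these vectors must form a basis. Then $\lambda+s>0$, and the active principal block of $F$ is nonsingular. Consequently $\operatorname{diag}(s)+\operatorname{diag}(\lambda)F$ is nonsingular.

The implicit function theorem now gives a smooth branch of $\lambda\circ(z+F\lambda)=\mu\mathbf 1$ through this solution. For small $\mu>0$, both $\lambda$ and $s$ are positive on the branch, so it equals $S_\mu$. Every exact solution is therefore the limit of $S_\mu(z)$, which proves uniqueness. ∎

### A.3. Proof of Theorem 4.3

Superscripts denote coordinates. Fix smooth functions with values in $[0,1]$ as follows:

- $\omega$ is nonzero and supported in $[-4,-3]$.
- $\chi$ is nondecreasing, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$.
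- $h$ equals $1$ on $[-4,-3]\times[1,2]$ and is supported in $[-4.5,-2.5]\times[0.5,2.25]$.

Put $\psi(x)=\omega(x^1)\chi(x^2)$. Take $x_0=0\in\mathbb R^2$, $\theta\in\mathbb R^3$, $F=F_\varepsilon$, and
$$u_t=\big(\xi_t^1,\ \xi_t^2+\psi(x_t)+2\sin\theta^1,\ \sin\theta^2,\ \sin\theta^3\big),$$
$$z_t=(u_t^1,u_t^2),\qquad x_{t+1}=(u_t^1,\lambda_t^1).$$
Let $r_1=\psi(x)+u^3h(x)$. If $H\ge3$, let $r_{H-1}=u^4\psi(x)$. All other rewards vanish. Both assumptions hold with an absolute $L$.

**Exact gradients.** For $z^1<0$, the first exact force is
$$S_0(z)^1=\begin{cases}0,&z^2\le z^1/(1-\varepsilon),\\-z^1,&z^2\ge(1-\varepsilon)z^1.\end{cases}$$
It is affine in $z^2$ on the intervening interval, whose length is at most $3\varepsilon|z^1|$.

Take $\theta=(\theta^1,0,0)$ with $0\le\theta^1\le\pi/6$, and put $a=2\sin\theta^1\in[0,1]$. The value $h(x_1)$ vanishes unless $|z_0^1|\le4.5$ and $z_0^2$ lies in the intervening interval. Thus
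$$\partial_{\theta^2}\mathcal J=\mathbb Eh(x_1)\le6\varepsilon.$$

For $z^1\in[-4,-3]$, the function $z^2\mapsto\chi(S_0(z)^1)$ is the distribution function of a probability measure on $[-5,-2]$. With $\phi$ the standard normal density, it follows that
$$\frac{d}{da}\mathbb E\psi(x_1)\ge\phi(6)\,\mathbb E\omega(\xi_0^1)=:c_0>0.$$

**Arbitrary schemes.** In the scheme's rollout, set
$$\gamma_t=\omega(z_t^1)\,\chi'(\widehat\lambda_t^1)\,(Q_{t,t})_{12}.$$
At the parameter above, $\widehat g^1=2\cos(\theta^1)\gamma_0$ and $\widehat g^2=h(x_1)$. Moreover, $\gamma_0\ne0$ implies $h(x_1)=1$. The two coordinates of the bias therefore give
$$\mathbb E\gamma_0\ge c_0-b,\qquad\mathbb P(\gamma_0\ne0)\le b+6\varepsilon.$$
If $b+\varepsilon\le\min\{c_0/2,1/12\}$, Cauchy–Schwarz yields
$$\operatorname{Var}\gamma_0\ge(\mathbb E\gamma_0)^2\Big(\frac1{\mathbb P(\gamma_0\ne0)}-1\Big)\ge\frac{c_0^2}{48(b+\varepsilon)}=:v_0\tag{A.2}$$
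for every $a\in[0,1]$. This proves the first bound with $c_*=c_0^2/48$.

**Memoryless schemes.** It remains to consider $H\ge3$. At $\theta=(0,0,\pi/2)$, let $Y_t$ be the derivative of $z_t^2$ in $\theta^1$ computed by the scheme. Then
$$Y_0=2,\qquad Y_{t+1}=2+\gamma_tY_t,\qquad\widehat g^1=\gamma_0Y_0+\gamma_{H-2}Y_{H-2}.$$
Conditionally on the steps before $t$, the value $Y_t$ is fixed, and $\gamma_t$ has the law in (A.2) with $a=\psi(x_t)$. Hence $\mathbb EY_{t+1}^2\ge v_0\,\mathbb EY_t^2$, and
$$\operatorname{Var}\widehat g^1\ge v_0\,\mathbb EY_{H-2}^2\ge v_0^{H-1}.\qquad∎$$

### A.4. Proof of Lemma 5.1

**Derivative formulas.** Put
$$\Lambda=\operatorname{diag}(\lambda),\qquad\Pi=(I+\Lambda F\Lambda/\mu)^{-1},\qquad a=\Pi\mathbf 1.$$
Since $\Delta=\mu\Lambda^{-2}$, equation (3.5) gives
$$K=\Lambda\Pi\Lambda/\mu,\qquad p_i=\Pi_{ii},\qquad\partial_z\log\lambda=-\Pi\Lambda/\mu,\qquad\partial_\mu\log\lambda=a/\mu.\tag{A.3}$$
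Lemma A.1 gives $0<p_i\le1$, $\|\Pi\|\lesssim1$, and
$$|a_i|\lesssim\sqrt{p_i},\qquad|1-a_i|\lesssim\sqrt{1-p_i}.\tag{A.4}$$
In particular, $\widetilde S_\mu=\lambda\circ(\mathbf 1-a)$ has norm $\lesssim\rho$.

Differentiating $z+F\lambda-\mu/\lambda=0$ twice in $\mu$ gives
$$(F+\Delta)\,\partial_\mu^2\lambda=-\frac{2a\circ(\mathbf 1-a)}{\mu\lambda}.$$
Also $\mu\,\partial_\mu\Delta_i=(1-2a_i)\Delta_i$. Therefore
$$\partial_\mu\widetilde S_\mu=2\sum_i\frac{a_i(1-a_i)}{\lambda_i}Ke_i,\qquad\partial_z\widetilde S_\mu=-K-\sum_i(1-2a_i)\Delta_iKe_ie_i^\top K.\tag{A.5}$$
We have $Ke_i/\lambda_i=\Lambda\Pi e_i/\mu$ and $\Delta_iKe_ie_i^\top K=\Lambda\Pi e_ie_i^\top\Pi\Lambda/\mu$. Thus both derivatives have norm $\lesssim\rho^2/\mu$.

**Domination by $k$.** Since $K\in\mathcal P$, all terms of (5.2) are nonnegative. The empty set contributes one, so $k\ge1$. Jacobi's identity states that
$$\det K_{\alpha\alpha}=\frac{\det(F+\Delta)_{\alpha^c\alpha^c}}{\det(F+\Delta)}.\tag{A.6}$$
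With $K^{(i)}=((F+\Delta)_{-i})^{-1}$, it follows that
$$k=\sigma_3(K)+\sum_iq_iK_{ii}\,\sigma_2(K^{(i)}).\tag{A.7}$$

Let $f_i$ be column $i$ of $F$ with its $i$-th entry removed. The entries of $Ke_i$ other than the $i$-th form the vector $-K_{ii}K^{(i)}f_i$. Lemma A.1 therefore gives $\|Ke_i\|\lesssim K_{ii}\sigma_2(K^{(i)})$. By (A.4), (A.5) and (A.7), we obtain $\|\partial_\mu\widetilde S_\mu\|\lesssim k$.

Next let $\bar K=(F+\Delta+\Delta_ie_ie_i^\top)^{-1}$. Doubling $\Delta_i$ at most doubles each numerator in (A.6) and does not decrease the denominator. Hence $\sigma_2(\bar K)\le2\sigma_2(K)$. The Sherman–Morrison formula gives
$$\Delta_iKe_ie_i^\top K=(1+p_i)(K-\bar K).$$
By Lemma A.1, both this matrix and $K$ have norm $\lesssim\sigma_2(K)\le k$. Thus $\|\partial_z\widetilde S_\mu\|\lesssim k$.

**Variation of $k$.** We have
$$p_i=\frac{\Delta_i\det(F+\Delta)_{-i}}{\det(F+\Delta)},\qquad1-p_i=\frac{\det(F+\Delta)|_{\Delta_i=0}}{\det(F+\Delta)}.$$
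By (A.1), every numerator and denominator here and in (A.6) is a polynomial with nonnegative coefficients, affine in each $\Delta_j$. Such a polynomial either vanishes identically or is positive for all positive $\Delta$. In the latter case, the derivative of its logarithm with respect to each $\log\Delta_j$ lies in $[0,1]$.

By (A.3), the gradients of $\log\lambda_j$ and $\log\Delta_j$ in $(z,\mu)$ have norm $\lesssim\rho/\mu$. Each term $\det K_{\alpha\alpha}$ or $q_i\det K_{\alpha\alpha}$ is therefore either identically zero, or positive and smooth with logarithmic gradient of norm $\lesssim\rho/\mu$. The same bound holds for their sum. ∎

### A.5. Proof of Lemma 5.2

Write $|w|_\Sigma=\|\Sigma^{-1/2}w\|$, and let $\phi_\Sigma$ be the centered Gaussian density with covariance $\Sigma$. For $r\ge1$,
$$|w|_\Sigma\le r,\quad|w'-w|_\Sigma\le1/r\quad\Longrightarrow\quad\phi_\Sigma(w)\le5\phi_\Sigma(w').\tag{A.8}$$
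Indeed, the squared norm increases by at most $3$. For $r,\rho\ge1$, define
$$\Omega=\{z:|z-\bar z|_\Sigma\le r,\ \|S_\mu(z)\|\le\rho\}.$$
The first two steps hold for any mean and any covariance at least $L^{-2}I$.

**Step 1: principal minors.** This step applies to every matrix in $\mathcal P$, with $\Omega$ restricted to the open set where (3.2) is solvable.

Set $t=1/(L\rho r)\le1$. The map $z\mapsto z-tS_\mu(z)$ is injective. To see this, note that $S_\mu(z)$ is the unique softened solution for matrix $F+tI$ and data $z-tS_\mu(z)$. The image thus determines $S_\mu(z)$, and hence $z$.

The Jacobian determinant of this map is $\det(I+tK)\ge t^j\sigma_j(K)$. On $\Omega$, its displacement has $\Sigma$-norm at most $1/r$. By (A.8) and a change of variables, for $j\in\{2,3\}$,
$$\begin{aligned}\int_\Omega\sigma_j(K)\,\phi_\Sigma(z-\bar z)\,dz&\le5t^{-j}\int_\Omega\det(I+tK)\,\phi_\Sigma(z-tS_\mu(z)-\bar z)\,dz\\&\le5(L\rho r)^j.\end{aligned}\tag{A.9}$$

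**Step 2: the remaining terms of (A.7).** Fix $i$ and change variables to
$$\ell=\lambda_i,\qquad\zeta=z_{-i}+\ell f_i.$$
The vector $\lambda_{-i}$ is the unique softened solution for matrix $F_{-i}$ and data $\zeta$. Thus $K^{(i)}$ depends only on $\zeta$. Moreover, $(\ell,\zeta)$ determines $\lambda$ and hence $z=\mu/\lambda-F\lambda$. The change of variables is therefore injective, and
$$d\ell\,d\zeta=K_{ii}\,dz.$$

The Schur complement formula gives
$$\frac1{K_{ii}}=\frac\mu{\ell^2}+\mu\beta(\zeta)^2,\qquad\mu\beta(\zeta)^2:=F_{ii}-F_{i,-i}K^{(i)}(\zeta)f_i.$$
The last expression is nonnegative because $p_i\le1$, and we take $\beta\ge0$. Consequently,
$$p_i=\frac1{1+\beta^2\ell^2},\qquad q_i=\frac\beta{1+\beta^2\ell^2},\qquad\int_0^\infty q_i\,d\ell\le\frac\pi2.\tag{A.10}$$
This bound is independent of $\zeta$, $\mu$ and $F$.

Let $\Sigma'=\Sigma_{-i}\succeq L^{-2}I$. The conditional variance of $z_i$ given $z_{-i}$ is $1/(\Sigma^{-1})_{ii}\ge L^{-2}$. Hence
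$$\phi_\Sigma(z-\bar z)\le L\,\phi_{\Sigma'}(z_{-i}-\bar z_{-i}).$$
On $\Omega$ we also have $|z_{-i}-\bar z_{-i}|_{\Sigma'}\le r$.

Partition $(0,\rho]$ into $\lceil L^2\rho r\rceil$ intervals of length at most $1/(L^2r)$. Let $\ell_0$ be an endpoint of one interval. For points of $\Omega$ with $\ell$ in this interval, $|(\ell-\ell_0)f_i|_{\Sigma'}\le1/r$. With $\bar\zeta=\bar z_{-i}+\ell_0f_i$, (A.8) gives
$$\phi_\Sigma(z-\bar z)\le5L\,\phi_{\Sigma'}(\zeta-\bar\zeta),\qquad|\zeta-\bar\zeta|_{\Sigma'}\le2r,\qquad\|\lambda_{-i}\|\le\rho.$$

Integrate first in $\ell$ using (A.10). Then integrate in $\zeta$ using (A.9) for $F_{-i}$, with $j=2$ and radius $2r$. When $m=1$, the second integration is absent. Each interval contributes $\lesssim(\rho r)^2$ to the integral of $q_iK_{ii}\sigma_2(K^{(i)})\phi_\Sigma$.

Summing over intervals and contacts, and adding (A.9) with $j=3$, gives
$$\int_\Omega k(z,\mu)\,\phi_\Sigma(z-\bar z)\,dz\lesssim(\rho r)^3.\tag{A.11}$$

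**Step 3: Gaussian tails.** Put $\Sigma_1=(1+1/m)\Sigma$. Then
$$\phi_\Sigma(w)\le2\exp\Big(-\frac{|w|_\Sigma^2}{2(m+1)}\Big)\phi_{\Sigma_1}(w).$$
On the shell $r-1\le|z-\bar z|_\Sigma<r$, Lemma 3.2 gives $\|S_\mu(z)\|\lesssim(1+\|\bar z\|)r$. Applying (A.11) with covariance $\Sigma_1$ to each shell yields
$$\begin{aligned}\int(1+|z-\bar z|_\Sigma)^n\,k\,\phi_\Sigma(z-\bar z)\,dz&\lesssim(1+\|\bar z\|)^3\sum_{r=1}^\infty r^{n+6}e^{-(r-1)^2/(2m+2)}\\&\lesssim(1+\|\bar z\|)^3.\end{aligned}$$

Finally, write $\xi=G^+(z-\bar z)+\xi^\perp$, where $G^+=G^\top\Sigma^{-1}$ and $\xi^\perp$ is the projection of $\xi$ onto $\ker G$. The first summand has norm $|z-\bar z|_\Sigma$. The second is independent of $z$ and has $n$-th moment $\lesssim1$. ∎

### A.6. Proof of Theorem 5.3

Below, $n$ denotes an exponent depending only on $H$, which may increase between estimates.

**Step 1: interpolation and moments.** The update of Algorithm 1 defines $\mu_t$ as a function of $z_0,\dots,z_{t-1}$ that does not involve $\theta$. For a sequence $\mathbf z=(z_0,\dots,z_{H-1})$, define
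$$\lambda_t^\tau(\mathbf z)=\widetilde S_{\tau\mu_t}(z_t)\quad(0<\tau\le1),\qquad\lambda_t^0(\mathbf z)=S_0(z_t).$$
By Lemma 3.2, these forces are continuously differentiable in $\tau\in[0,1]$ for almost every $\mathbf z$.

Let $\mathbb E_\tau$ and $\mathcal J^\tau$ refer to the rollout using these forces. Thus $\mathcal J^0=\mathcal J$, and $\tau=1$ is PBS. Put
$$R_t=(1+\|x_0\|)\prod_{j<t}(1+\|\xi_j\|),\qquad R=R_H.$$
All these forces have norm $\lesssim1+\|z_t\|$. Induction gives, uniformly in $\tau$ and $\theta$,
$$\|x_t\|+\|\bar z_t\|\lesssim R_t,\qquad\|u_t\|+\|z_t\|\lesssim R_{t+1}.$$

Suppose $\nu_t\in(0,1]$ is determined by $x_0,\xi_0,\dots,\xi_{t-1}$. Lemma 5.2 gives
$$\mathbb E_\tau\big[R_{t+1}^n\,k(z_t,\nu_t)\mid x_0,\xi_0,\dots,\xi_{t-1}\big]\lesssim R_t^{n+3}.$$
Applying this from the last step to the first yields
$$\mathbb E_\tau\Big[R^n\prod_{t=0}^{H-1}k(z_t,\nu_t)\Big]\lesssim1.\tag{A.12}$$
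Factors may be omitted from the product because $k\ge1$. The update also gives
$$\mu_t\le\min\Big\{1,\ \mu\prod_{j<t}k_j\Big\},\qquad\frac{\mu_{t+1}}{\mu_t}\ge\frac12\min\Big\{k_t,\frac1{\mu_t}\Big\}\ge\frac12.\tag{A.13}$$

**Step 2: variance.** Take $\tau=1$, hold $x_0$ and the noise fixed, and let
$$T_t=1+\|dx_t/d\theta\|+\|d\mu_t/d\theta\|.$$
The derivatives of $u_t$ and $z_t$ have norm $\lesssim RT_t$. Lemma 5.1 and (A.13) give
$$\|\partial_{(z_t,\mu_t)}\widetilde S_{\mu_t}(z_t)\|\lesssim R^2\frac{\mu_{t+1}}{\mu_t}$$
and
$$\|\nabla_{(z_t,\mu_t)}\mu_{t+1}\|\le\mu_{t+1}\|\nabla_{(z_t,\mu_t)}\log(\mu_tk_t)\|\lesssim R\frac{\mu_{t+1}}{\mu_t}.$$
Therefore
$$T_{t+1}\lesssim R^3\frac{\mu_{t+1}}{\mu_t}T_t.$$
Since $T_0=1$, the ratios telescope to $T_t\lesssim R^{3t}\mu_t/\mu$. Thus
$$\|\widehat g\|\lesssim R^n\sum_{t<H}\frac{\mu_t}\mu.\tag{A.14}$$
Using $\mu_t^2\le\mu_t\le\mu\prod_{j<t}k_j$ and (A.12), we conclude that
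$$\mathbb E\|\widehat g\|^2\lesssim\frac1\mu\sum_{t<H}\mathbb E\Big[R^{2n}\prod_{j<t}k_j\Big]\lesssim\frac1\mu.$$

Equation (A.14) also bounds $\widehat g$ by a multiple of $R^n/\mu$, which is integrable and independent of $\theta$. Hence $\mathbb E\widehat g=\nabla\mathcal J^1$.

**Step 3: a gradient formula without force derivatives.** Condition on $x_0$ and on all projections $\xi_t^\perp$ onto $\ker G$. Treat $\theta$, $\mathbf z$ and $\boldsymbol\lambda=(\lambda_t)_{t<H}$ as free variables, and define recursively
$$\begin{aligned}\bar z_t&=Dx_t+E\pi_\theta(x_t)+d,&\xi_t&=G^+(z_t-\bar z_t)+\xi_t^\perp,\\u_t&=\pi_\theta(x_t)+U\xi_t,&x_{t+1}&=Ax_t+Bu_t+C\lambda_t+c.\end{aligned}$$
Set
$$\varrho=\prod_t\phi_\Sigma(z_t-\bar z_t),\qquad\Phi(\theta,\mathbf z,\boldsymbol\lambda)=\varrho\sum_tr_t(x_t,u_t).$$
At $\boldsymbol\lambda=\boldsymbol\lambda^\tau(\mathbf z)$, the function $\varrho$ is the conditional density of $\mathbf z$. Consequently,
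$$\mathcal J^\tau(\theta)=\mathbb E_{x_0,\xi^\perp}\int\Phi(\theta,\mathbf z,\boldsymbol\lambda^\tau(\mathbf z))\,d\mathbf z.$$

Since $\|G^+\|\le L$, the recursion consists only of the policy and affine maps with coefficients of norm $\lesssim1$. By induction, the first two derivatives of $x_t,u_t,\bar z_t$ in $(\theta,\boldsymbol\lambda)$ have norm $\lesssim(1+\max_j\|x_j\|)^n$.

Up to a constant, $\log\varrho$ equals $-\frac12\sum_t\|G^+(z_t-\bar z_t)\|^2$, and each norm in this sum is at most $\|\xi_t\|$. It follows that, at $\boldsymbol\lambda=\boldsymbol\lambda^\tau(\mathbf z)$,
$$|\Phi|+\|\partial_{(\theta,\boldsymbol\lambda)}\Phi\|+\|\partial^2_{(\theta,\boldsymbol\lambda)}\Phi\|\lesssim R^n\varrho.\tag{A.15}$$
The expected integral of the right side is $\mathbb ER^n\lesssim1$, uniformly in $\theta$ and $\tau$.

The forces $\boldsymbol\lambda^\tau(\mathbf z)$ do not depend on $\theta$. Taylor's formula with integral remainder and Fubini's theorem therefore show that $\mathcal J^\tau$ is differentiable, with
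$$\nabla\mathcal J^\tau(\theta)=\mathbb E_{x_0,\xi^\perp}\int\partial_\theta\Phi(\theta,\mathbf z,\boldsymbol\lambda^\tau(\mathbf z))\,d\mathbf z.\tag{A.16}$$
The same bound (A.15) shows that $|\mathcal J^\tau|$ and the Lipschitz constant of $\nabla\mathcal J^\tau$ are $\lesssim1$. This includes $\tau=0$.

**Step 4: bias.** Lemma 5.1 and (A.13) give
$$\|\partial_\tau\lambda_t^\tau\|\lesssim\mu_t\,k(z_t,\tau\mu_t)\le\mu\,k(z_t,\tau\mu_t)\prod_{j<t}k(z_j,\mu_j).$$
Apply the fundamental theorem of calculus in $\tau$ to the integrand of (A.16). By Tonelli's theorem, (A.15) and (A.12),
$$\|\nabla\mathcal J^1-\nabla\mathcal J^0\|\lesssim\mu\sum_{t<H}\int_0^1\mathbb E_\tau\Big[R^n\,k(z_t,\tau\mu_t)\prod_{j<t}k(z_j,\mu_j)\Big]d\tau\lesssim\mu.$$
All estimates are uniform in $\theta$. ∎

### A.7. Proof of Theorem 5.4

The Jacobians differ by $C(\partial_z\widetilde S_\mu-\partial_zS_0)[D\ \ E]$, so it suffices to bound the middle factor. Primes denote derivatives in $\mu$, and $O(\cdot)$ depends only on $F$. Since $\delta(z)>0$ and $F$ is a P-matrix, the implicit function argument in Appendix A.2 gives joint smoothness up to $\mu=0$.

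Put
$$y=\lambda+s,\qquad y_*=\min_iy_i\ge2\sqrt\mu,\qquad P=\operatorname{diag}(\lambda/y),\qquad\Xi=I-P+PF.$$
For any diagonal $P$ with entries in $[0,1]$, $\det\Xi$ is a convex combination of principal minors of $F$, so it is positive. Thus $\Xi^{-1}$ and $K=\Xi^{-1}P$ are smooth functions of $P$ on this compact cube, with bounded derivatives.

Differentiating (3.2) gives
$$\lambda'=\Xi^{-1}(\mathbf 1/y),\qquad y'=(I+F)\lambda',\qquad P_{ii}'=(\lambda_i'-P_{ii}y_i')/y_i.$$
These identities and their derivatives yield, in order,
$$\lambda',y'=O(y_*^{-1}),\qquad P',K'=O(y_*^{-2}),\qquad\lambda'',y''=O(y_*^{-3}),\qquad P'',K''=O(y_*^{-4}).$$
Integrating $y'=O(\mu^{-1/2})$ shows that $\delta(z)\le y_*+O(\sqrt\mu)=O(y_*)$ for every $\mu>0$. Finally,
$$\partial_z\widetilde S_\mu-\partial_zS_0=K(0)-K(\mu)+\mu K'(\mu)=\int_0^\mu\nu K''(\nu)\,d\nu.$$
The middle expression is $O(1)$, and the last is $O(\mu^2/\delta(z)^4)$. This proves the first bound.

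For one contact, we have
$$p=\frac s{s+F\lambda},\qquad K=\frac{1-p}F,\qquad p(1-p)=\frac{F\mu}{z^2+4F\mu}.$$
Equation (A.5) becomes $\partial_z\widetilde S_\mu=-(1-p)^2(1+2p)/F$.

If $z>0$, then $p>1/2$ and the error is $(1-p)^2(1+2p)/F$. If $z<0$, then $p<1/2$ and the error is $p^2(3-2p)/F$. Both are at most $8p^2(1-p)^2/F$, which is the stated factor.

Lastly, $\widetilde S_\mu=\lambda(1-p)>0$ and $z+F\widetilde S_\mu=sp>0$. Their product is $\mu p(1-p)=F\mu^2/(z^2+4F\mu)$. ∎

### A.8. Proof of Corollary 5.5

The standard ascent inequality for a $\Gamma$-smooth function gives
$$\mathcal J(\theta_{n+1})-\mathcal J(\theta_n)\ge\frac1{2\Gamma}\Big(\|\nabla\mathcal J(\theta_n)\|^2-\|\bar g_n-\nabla\mathcal J(\theta_n)\|^2\Big).$$
By Theorem 5.3, the last squared norm has conditional expectation at most $\Gamma^2\mu^2+\Gamma/(\mu M)$. Summing over $n$ and using $|\mathcal J|\le\Gamma$ proves the inequality. The rollout count follows by taking $\mu=\Theta(\epsilon)$, $N=\Theta(\epsilon^{-2})$ and $M=\Theta(\epsilon^{-3})$. ∎
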